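\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{observation}[theorem]{Observation}
\newtheorem{fact}[theorem]{Fact}

\newcommand{\1}{\mathbf{1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cX}{\mathcal{X}}
\renewcommand{\epsilon}{\varepsilon}

\title{The Sample Complexity of Same-Sample Monoculture Robustness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\citet{CKR} showed that pointwise replicability protects against algorithmic monoculture. If a replicable learner is rerun $k$ times on one typical sample, the runs all misclassify a point $x$ with probability at most $(2q_x+\tau)^k$, where $q_x$ is the error probability of one run and $\tau$ is a small slack. We determine how much data guarantees of this form require, from any learner, in the realizable PAC setting. With no slack, the optimal sample size for halfspaces, and in the worst case over classes of VC dimension $d$, is
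\[
\Theta\Big(\frac k\epsilon\Big(d\log^2\frac1{\epsilon+\delta}+\log^2\frac1\delta\Big)\Big),
\]
unless $k$ is exponentially large. Rerunning therefore costs more than giving each run its own dataset. We also find the tight dependence on the slack and on the constant $2$. In particular, the guarantee that Cohen et al.\ derive from $\rho$-replicability, at a sample-size multiplier of about $\rho^{-2}$, has optimal multiplier $\Theta(\log^3(1/\rho))$ when $\epsilon$ and $\delta$ are polynomially small in $\rho$. Proper learners can be much worse. For some classes, making the errors of $K$ proper models even pairwise nearly independent takes $\Omega(Kd/\epsilon)$ examples, however the models are coordinated. For improper models the cost does not grow with $K$.
\end{abstract}

\section{Introduction}
Consider a borrower who applies to $k$ lenders. The lenders buy the same credit data and run the same training software, and only their random seeds differ. If one lender wrongly rejects the borrower with probability $q$, she might hope that all of them do so with probability near $q^k$. But the seeds may have little effect once the data are fixed, and then the probability stays near $q$. This is one form of \textit{algorithmic monoculture} \citep{KR}.

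\citet{CKR} brought this problem into PAC learning and gave two remedies. The first is to split the data into $k$ parts, which multiplies the sample size by $k$ and requires the lenders to agree on a split. The second is to use a pointwise replicable learner, whose reruns on a typical shared sample all fail at $x$ with probability at most $(2q_x+\tau)^k$. This needs no coordination, and it protects the borrower whichever $k$ lenders she picks from a market of any size. However, replicability is expensive, and it is only a sufficient condition. It leaves open whether a learner built for the purpose could give the same protection with almost no extra data.

We show that no learner can, and we find the price up to constant factors. The reason is that a learner whose reruns fail nearly independently must respond slowly to changes in the data distribution, while accuracy sometimes forces it to respond by a large factor.

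\subsection*{Contributions.}
\textbf{1. A lower bound for all learners.} Suppose that $k$ reruns must have joint failure probability at most $((1+\alpha)q_x+\tau)^k$. In Section~\ref{sec:lower} we show, under mild conditions on the parameters, that halfspaces and unions of intervals require $\Omega(n^*)$ examples, where
\begin{equation}\label{eq:nstar}
n^*=\frac{k}{\alpha\epsilon}\Big(d\ln^2\frac1{\epsilon+\delta+\tau}+\ln^2\frac1{\delta+\tau}\Big)+\frac1\epsilon\ln\frac1\delta .
\end{equation}
Without the squared logarithm that multiplies $d$, the bound holds for every class with $d\ge2$.

\textbf{2. A matching learner.} In Section~\ref{sec:upper} we show that $O(n^*)$ examples suffice for every class. This gives the optimal cost of the conclusion of the replicability theorem of \citet{CKR}. It also shows that coming within a factor of two of $k$ independent datasets makes the cost quadratic in $k$.

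\textbf{3. Proper learners must split the data.} In Section~\ref{sec:proper} we give a class for which proper learners need $\Omega(kd/(\tau\epsilon))$ examples. The dependence on $1/\tau$ is thus linear rather than polylogarithmic, and $\tau=0$ is impossible. It follows that, up to logarithmic factors, a market of proper learners for this class can do no better than give every firm its own data.

Proofs that do not appear in the text are in Appendix~\ref{app:proofs}.

\subsection{Related Work}
The model and the form of the guarantee come from \citet{CKR}. They also prove, for a class of singletons, that joint failure at most $\gamma$ at a rare point can require a sample-size multiplier of $\Omega(\log(1/\gamma))$. That bound concerns an absolute target $\gamma$. It does not address guarantees relative to the learner's own error $q_x$, which are what their positive result provides. The ratio of joint failure to $q_x^k$ is a pointwise version of the outcome homogenization of \citet{Bommasani}.

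Replicability is due to \citet{ILPS}, and its pointwise version to \citet{HIY}, who show that it needs $\widetilde\Omega(d/(\rho^2\epsilon))$ examples in the realizable setting. \citet{Zhang} determined its exact agnostic sample complexity. \citet{DworkFeldman} and \citet{DaganFeldman} bound the sample complexity of private and uniformly stable prediction. The lower bounds in these works assume stability properties that we do not assume. The conditional guarantee studied below can be read as one side of perfect generalization \citep{Cummings}, restricted to events of the form ``the output is wrong at $x$.''

Several of our tools are borrowed. Lemma~\ref{lem:transfer} is a standard change of measure \citep{ChapmanRobbins,Mironov}, and we iterate it much as one does in group privacy arguments. Our learner uses the soft majority vote of \citet{DworkFeldman}. Rounding points independently while treating heavy points separately follows \citet{HIY}, and the final validation step resembles the repair step of \citet{Zhang}. The use of Ramsey's theorem to make a learner depend only on the order of its inputs follows \citet{ALMM}.

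\section{Model}\label{sec:model}
Let $\cX$ be a countable domain and let $\cH\subseteq\{0,1\}^\cX$ have VC dimension $d\ge1$. A sample $S\sim\cD^n$ consists of $n$ independent points from a distribution $\cD$ on $\cX$, labeled by a target $f^*\in\cH$. The loss of $h$ is $\cL_\cD(h)=\Pr_{x\sim\cD}[h(x)\ne f^*(x)]$. An algorithm $\cA$ with seed $r$ is an \textit{$(\epsilon,\delta)$-learner} if $\Pr_{S,r}[\cL_\cD(\cA(S;r))>\epsilon]\le\delta$ for all $\cD$ and $f^*$. It is \textit{proper} if its output always lies in $\cH$.

\paragraph{Reruns.} For $x\in\cX$, let
\[
Q_x(S)=\Pr_r[\cA(S;r)(x)\neq f^*(x)],\qquad q_x=\E_S[Q_x(S)].
\]
The same-sample meta-algorithm of \citet{CKR} runs $\cA$ on $S$ with $k$ independent seeds. Its \textit{individual monoculture error}, the probability that every run errs on $x$, is $\E[Q_x^k]$. Running $\cA$ on $k$ independent samples would give $q_x^k$, which is never larger.

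\begin{definition}[Rerun Robustness]\label{def:robust}
An algorithm is \textit{$(k,\alpha,\tau)$-robust} if, for all $\cD$, all $f^*\in\cH$ and all $x$ with $q_x<1/2$,
\[
\E_S[Q_x(S)^k]\le\big((1+\alpha)q_x+\tau\big)^k .
\]
It is \textit{conditionally $(\beta,\tau)$-robust} if, for the same $\cD$, $f^*$ and $x$,
\[
\Pr_S[Q_x(S)>2q_x+\tau]\le\beta .
\]
\end{definition}

In this language, the main theorem in Section~4 of \citet{CKR} states that every $\rho$-pointwise replicable learner is conditionally $(\rho/\tau,\tau)$-robust. As in that theorem, $q_x$ is the error of the learner being rerun, on a sample of the full size $n$, and $x$ may have zero mass. Requiring positive mass would change nothing, since one can give $x$ a mass that tends to zero.

\paragraph{Conventions.} Throughout, $c_0>0$ is a sufficiently small absolute constant, and all implied constants are absolute. Unless stated otherwise,
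\[
\epsilon,\delta\in(0,c_0],\qquad k\ge2,\qquad\alpha\in(0,1],\qquad 0\le\tau\le c_0\alpha^2 .
\]
For conditional robustness we assume $0<\beta\le\tau$, and we set $k=\ln(1/\beta)$ and $\alpha=1$. A \textit{robust learner} is an $(\epsilon,\delta)$-learner that is robust in one of the two senses. Statements about robust learners apply to each sense. We abbreviate
\[
\ell_1=\ln\frac1{\epsilon+\delta+\tau},\qquad \ell_2=\ln\frac1{\delta+\tau}.
\]

\textbf{Goal.} We seek the smallest sample size of a robust learner, both with and without the requirement that it be proper. We use the following known results.

\begin{fact}[\citealp{Blumer,Hanneke}]\label{fact:pac}
Every class has a deterministic $(\epsilon,\delta)$-learner that uses $O((d+\ln(1/\delta))/\epsilon)$ examples. Any ERM is an $(\epsilon,\delta)$-learner with $O((d\ln(1/\epsilon)+\ln(1/\delta))/\epsilon)$ examples. If $d\ge2$, every $(\epsilon,\delta)$-learner needs $\Omega(\ln(1/\delta)/\epsilon)$ examples.
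\end{fact}

\begin{fact}[\citealp{McDiarmid}]\label{fact:mcd}
Let $G$ be a function of independent random variables that changes by at most $a_i$ when the $i$th variable changes, and let $v=\sum_ia_i^2$. For all $\lambda>0$, we have $\E e^{\lambda(G-\E G)}\le e^{\lambda^2v/8}$ and $\Pr[G-\E G>\lambda]\le e^{-2\lambda^2/v}$.
\end{fact}

\section{Sample Complexity Lower Bound}\label{sec:lower}
Splitting the data gives $k$ fully independent models from $O(k(d+\ln(1/\delta))/\epsilon)$ examples. This suggests the following question.
\begin{center}
\textbf{Can fresh seeds replace fresh data at a lower cost than splitting?}
\end{center}
When $\tau\le\delta$, the answer is no for every class with $d\ge2$.

\begin{theorem}\label{thm:lower}
Let $\cA$ be a robust learner for $\cH$ with sample size $n$.
\begin{enumerate}
\item[(a)] If $\cH$ is any class of VC dimension $d\ge2$, then
\[
n=\Omega\Big(\frac{k}{\alpha\epsilon}\,(d+\ell_2^2)+\frac1\epsilon\ln\frac1\delta\Big).
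\]
\item[(b)] Let $d\ge4$ and $\ln\ln k\le c_0\ell_1$. If $\cH$ is the class of unions of at most $\lfloor d/2\rfloor$ intervals in $\mathbb N$, or the class of halfspaces in $\mathbb Q^d$, then
\[
n=\Omega\Big(\frac{k}{\alpha\epsilon}\,(d\,\ell_1^2+\ell_2^2)+\frac1\epsilon\ln\frac1\delta\Big)=\Omega(n^*).
\]
\end{enumerate}
\end{theorem}

Both classes in (b) have VC dimension $\Theta(d)$, and the condition on $k$ allows it to be as large as $\exp((\epsilon+\delta+\tau)^{-c_0})$.

\subsection{The Drift Argument}
The definition of robustness refers to one distribution at a time. Our first step turns it into a comparison between nearby distributions. Let $\chi^2(\cD'\|\cD)=\sum_z\cD'(z)^2/\cD(z)-1$. Put $\tau'=\tau$ for $(k,\alpha,\tau)$-robustness, and $\tau'=\tau+\beta^{1/4}$ for conditional robustness.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix a robust learner, a target and a point $x$. Let $q$ and $q'$ be the values of $q_x$ under $\cD$ and $\cD'$. If $q<1/2$ and $n\chi^2(\cD'\|\cD)\le\alpha k/2$, then
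\[
q'\le e^{\alpha/2}\big((1+\alpha)q+\tau'\big).
\]
\end{lemma}
\begin{proof}
The target is fixed, so $Q_x$ is the same function of the sample under both distributions. Let $\Lambda$ be the density of $(\cD')^n$ with respect to $\cD^n$. With expectations taken under $\cD^n$, we have $\E\Lambda^2=(1+\chi^2(\cD'\|\cD))^n\le e^{\alpha k/2}$. The Jensen and Cauchy--Schwarz inequalities give
\[
(q')^{k/2}\le\E[\Lambda Q_x^{k/2}]\le e^{\alpha k/4}\,(\E Q_x^k)^{1/2},
\]
which proves the claim for $(k,\alpha,\tau)$-robustness. In the conditional case, Cauchy--Schwarz shows that the event $Q_x>2q+\tau$ has probability at most $(\beta e^{k/2})^{1/2}=\beta^{1/4}$ under $(\cD')^n$. Hence $q'\le2q+\tau'$.
\end{proof}

Next we apply the lemma repeatedly along a line of distributions. One step changes the error by a factor of at most $e^{2\alpha}$, so raising it from $\nu$ to a constant takes about $\ln(1/\nu)/\alpha$ steps. A sample of size $n$ leaves room for a number of steps proportional to $\sqrt n$. This is where the squared logarithm comes from.

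\begin{lemma}[Drift]\label{lem:drift}
There is an absolute constant $\nu_0>0$ with the following property. Fix a robust learner, a target, a point $x$ and distributions $\cD_0,\cD_1$. Let $q(p)$ be the value of $q_x$ under $\cD_p=(1-p)\cD_0+p\cD_1$. Let $\bar p\in(0,1/2]$ and $\nu\in(0,\nu_0]$ with $\nu\ge2\tau^{1/4}$. Suppose that either
\begin{enumerate}
\item[(i)] $q(\bar p)\le\nu$ and $q(0)\ge1/4$, or
\item[(ii)] $q(0)\le\nu$, $q(\bar p)\ge1/4$ and $\ln k\le\nu^{-1/10}$.
\end{enumerate}
Then $n\bar p=\Omega\big(\frac k\alpha\ln^2\frac1\nu\big)$.
\end{lemma}
\begin{proof}
Rescale by $u=4np/(\alpha k)$, and let $\bar u$ correspond to $\bar p$. For $0<p\le1/2$, data processing from the Bernoulli variable that selects the mixture component gives
\[
n\chi^2(\cD_{p'}\|\cD_p)\le\frac{n(p'-p)^2}{p(1-p)}\le\frac{\alpha k}2\cdot\frac{(u'-u)^2}{u}.
\]
Call a step from $u\in(0,\bar u]$ to $u'\in[0,\bar u]$ \textit{legal} if $|u'-u|\le\sqrt u$. Let $\omega=\tau'/\alpha$. Our conventions imply $\omega\le2\tau^{1/4}\le\nu$. By Lemma~\ref{lem:transfer}, a legal step from a point with $q(p)<1/2$ satisfies
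\[
q(p')+\omega\le e^{\alpha/2}(1+\alpha)(q(p)+\omega)\le e^{2\alpha}(q(p)+\omega).
\]
Consider a walk of $J$ legal steps that starts where $q\le2\nu$ and ends where $q\ge1/4$. Stopping it the first time that $q\ge1/4$, we get $1/4\le3\nu e^{2\alpha J}$. Thus
\begin{equation}\label{eq:J}
J\ge\frac1{2\alpha}\ln\frac1{12\nu}.
\end{equation}

In case (i), start at $\bar u$ and repeatedly replace $\sqrt u$ by $\max\{\sqrt u-\frac12,0\}$. These steps are legal, and the walk reaches $0$ with $J\le2\sqrt{\bar u}+1$.

In case (ii), note that $q(p)\le q(0)+np\le2\nu$ whenever $u\le\nu/k$. So $\bar u>\nu/k$, and we may start at $u=\nu/k$. While $u<1/2$, replace $u$ by $\sqrt u$, which is legal. Afterwards, increase $\sqrt u$ by $1/3$ in each step, which is legal because $\frac23\sqrt u+\frac19\le\sqrt u$. Shorten the last step so that the walk ends at $\bar u$. Then
\[
J\le3\sqrt{\bar u}+\log_2\log_2(k/\nu)+2\le3\sqrt{\bar u}+0.15\ln(1/\nu)+O(1).
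\]

If $\nu_0$ is small enough, then $J\le3\sqrt{\bar u}+\frac14\ln\frac1{12\nu}$ in both cases. Together with \eqref{eq:J}, this gives $\sqrt{\bar u}\ge\frac1{12\alpha}\ln\frac1{12\nu}$. The claim follows because $n\bar p=\alpha k\bar u/4$.
\end{proof}

Part (a) of the theorem follows from case (i). The learner must be right on a point that has enough mass, and it can only guess once that mass is removed.

Part (b) uses case (ii), in which additional evidence makes the learner \textit{worse} at $x$. The target consists of $\Theta(d)$ short positive intervals, each with a one-point hole, and $x$ is one of the holes. When the interval around $x$ has negligible mass, $x$ looks like any other negative point, so $q_x=O(\epsilon+\delta)$. When the interval has mass $\Theta(\epsilon/d)$, the learner must label most of it positive. It cannot find the hole, so $q_x\ge1/4$. In the lending example, $x$ is the one exception within a small group. As the group becomes visible in the data, every accurate lender comes to treat $x$ like the rest of the group.

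\section{Monoculture Robustness via Soft Voting}\label{sec:upper}
The lower bound suggests that a robust learner should control $\ln Q_x$ rather than $Q_x$. We build a learner $\cB$ that does so. Let $\kappa=\max\{\delta,\tau\}$, $\zeta=\max\{\epsilon,\kappa\}/48$ and $L=\ln(8/\kappa)$, and set
\[
t_1=\Big\lceil\frac{64k}\alpha\ln^2\frac1\zeta\Big\rceil,\qquad
\eta_1=\frac{4\ln(1/\zeta)}{t_1},\qquad
t_2=\Big\lceil\frac{2^{14}kL^2}\alpha\Big\rceil,\qquad
\eta_2=\frac{64L}{t_2}.
\]
Write $\sigma(y)=1/(1+e^{-y})$. The learner divides its sample into $t_1+t_2$ disjoint blocks and proceeds in three steps.
\begin{enumerate}
\item \textbf{Voting.} On each of the first $t_1$ blocks, use Fact~\ref{fact:pac} to train a hypothesis whose loss is at most $\epsilon/128$, except with probability $\delta_1=2^{-8}(\delta/8)^{8/t_1}$. Let $V(x)$ be the number of these hypotheses that predict $1$ at $x$.
\item \textbf{Counting.} Each of the other $t_2$ blocks has size $m=\lceil c_1(1+\ln(1/\delta)/t_2)/\epsilon\rceil$, for a large absolute constant $c_1$. Let $N(x)$ be the number of these blocks that contain $x$.
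\item \textbf{Rounding.} Independently for each $x$, output the observed label of $x$ with probability $1-e^{-\eta_2N(x)}$. Otherwise output $\1[\xi_x\le\sigma(\eta_1(V(x)-t_1/2))]$, where $\xi_x$ is uniform on $[0,1]$. If $\kappa\ge\epsilon$, all the $\xi_x$ are equal. If $\kappa<\epsilon$, they are independent.
\end{enumerate}
The total sample size is $O((t_1d+t_2+\ln(1/\delta))/\epsilon)=O(n^*)$.

\begin{lemma}\label{lem:stable}
For every $\cD$, $f^*$ and $x$, the learner $\cB$ satisfies $\E Q_x^k\le((1+\alpha)q_x)^k$ and $\Pr[Q_x>2q_x]\le e^{-k}$.
\end{lemma}
\begin{proof}
Let $W(x)$ be the number of wrong votes at $x$. Since $1-\sigma(y)=\sigma(-y)$,
\begin{equation}\label{eq:Q}
Q_x=e^{-\eta_2N(x)}\,\sigma\big(\eta_1(W(x)-t_1/2)\big).
\end{equation}
The function $\ln\sigma$ is $1$-Lipschitz. So Fact~\ref{fact:mcd} applies to $G=\ln Q_x$, as a function of the blocks, with $v=t_1\eta_1^2+t_2\eta_2^2\le\alpha/(2k)$. By Jensen's inequality, $\E G\le\ln q_x$. Hence $\E Q_x^k\le q_x^ke^{\alpha k/16}\le((1+\alpha)q_x)^k$, and $\Pr[Q_x>2q_x]\le e^{-4k\ln^22}\le e^{-k}$.
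\end{proof}

\begin{lemma}\label{lem:accurate}
With probability at least $1-\delta/4$ over $S$, we have $\Pr_r[\cL_\cD(\cB(S;r))>\epsilon/4]\le\kappa/8$.
\end{lemma}

The two lemmas give the matching upper bound.

\begin{theorem}\label{thm:upper}
Every class of VC dimension $d$ has a robust learner with sample size $O(n^*)$. Its guarantee holds at every $x$, including points with $q_x\ge1/2$.
\end{theorem}
\begin{proof}
If $\tau\le\delta$, then $\cB$ is such a learner. Suppose that $\tau>\delta$. Take a further validation sample of size $O(\ln(1/\delta)/\epsilon)$, and say that a hypothesis \textit{passes} if its validation error is at most $\epsilon/2$. If $\cB(S;r)$ passes with probability at least $1-\tau/3$ over $r$, output it conditioned on passing. Otherwise output it unchanged.

On every sample, the new error probability $\widetilde Q_x$ is within $\tau/3$ of $Q_x$. So its mean $\tilde q_x$ is within $\tau/3$ of $q_x$. Minkowski's inequality gives
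\[
(\E\widetilde Q_x^k)^{1/k}\le(1+\alpha)q_x+\tau/3\le(1+\alpha)\tilde q_x+\tau .
\]
Likewise, $Q_x\le2q_x$ implies $\widetilde Q_x\le2\tilde q_x+\tau$. This proves robustness in both senses.

Call a hypothesis \textit{misjudged} if it has loss at most $\epsilon/4$ and does not pass, or has loss above $\epsilon$ and passes. By Chernoff bounds, a fixed hypothesis is misjudged with probability at most $\delta^2/32$. By Markov's inequality, with probability at least $1-\delta/4$ the seeds with misjudged outputs have mass at most $\delta/8$. Suppose that this event and the event of Lemma~\ref{lem:accurate} both hold. Then the seeds that do not pass have mass at most $\tau/8+\delta/8\le\tau/4$, so the learner conditions on passing. Its loss then exceeds $\epsilon$ with probability at most $(\delta/8)/(1-\tau/4)\le\delta/4$. The total failure probability is less than $\delta$.
\end{proof}

\begin{corollary}\label{cor:rates}
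For halfspaces in $\mathbb Q^d$ with $d\ge4$, the following sample sizes are optimal for $(\epsilon,\delta)$-learners. In (a) and (b), assume $\ln k\le(\epsilon+\delta)^{-c_0}$.
\begin{enumerate}
\item[(a)] For $\E Q_x^k\le(2q_x)^k$: \ $\Theta\big(\frac k\epsilon\big(d\ln^2\frac1{\epsilon+\delta}+\ln^2\frac1\delta\big)\big)$.
\item[(b)] For $\E Q_x^k\le2q_x^k$: \ $\Theta\big(\frac{k^2}\epsilon\big(d\ln^2\frac1{\epsilon+\delta}+\ln^2\frac1\delta\big)\big)$.
\item[(c)] For conditional $(\sqrt\rho,\sqrt\rho)$-robustness, with $\rho$ sufficiently small and $\epsilon,\delta\le\sqrt\rho$: \ $\Theta\big(\frac1\epsilon\big(d\ln^3\frac1\rho+\ln\frac1\delta\big)\big)$.
\end{enumerate}
\end{corollary}
\begin{proof}
Apply Theorems~\ref{thm:lower} and~\ref{thm:upper}. Take $\tau=0$ with $\alpha=1$ for (a), $\tau=0$ with $\alpha=2^{1/k}-1=\Theta(1/k)$ for (b), and $\beta=\tau=\sqrt\rho$ for (c).
\end{proof}

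Part (c) concerns exactly the guarantee that \citet{CKR} derive from $\rho$-pointwise replicability. That route needs $\widetilde\Omega(d/(\rho^2\epsilon))$ examples \citep{HIY}.

\section{Proper Learners and Sample Splitting}\label{sec:proper}
The learner $\cB$ makes small errors on purpose, and it may leave $\cH$ to do so. A proper learner has less freedom. It can train ERMs on disjoint blocks and return one of them at random. We show that, in general, it can do little better.

\begin{theorem}\label{thm:proper}
Let $\alpha=1$.
\begin{enumerate}
\item[(a)] For $\tau>0$, every class of VC dimension $d$ has a proper robust learner with sample size $O\big(\frac k\tau\cdot\frac{d\ln(1/\epsilon)+\ln(1/\delta)}\epsilon\big)$.
\item[(b)] For every even $d\ge2$ there is a class $\cH_d$ of VC dimension $d$ for which every proper $(k,1,\tau)$-robust $(\epsilon,\delta)$-learner needs
\[
n=\Omega\Big(\frac k\tau\cdot\frac d\epsilon\Big)
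\]
examples. For $\tau=0$, no sample size suffices. The bound also holds for conditional robustness when $\beta\le\tau^4$.
\end{enumerate}
\end{theorem}

We outline (b) for $d=2$. A hypothesis is an integer $\theta$, an input is an interval, and the label records whether the interval contains $\theta$. By Ramsey's theorem, there is an infinite set on which the learner depends essentially only on the order of its inputs. Take a stretch of the line that holds about $k$ sample points, and compress its mass into one eighth of the stretch. The order of the sample does not change, so the learner's output moves with the data. If we choose the eighth that the output visits least, the chance that the output lands there grows eightfold. Lemma~\ref{lem:transfer} forbids this unless the output lands in the whole stretch with probability $O(\tau)$. There must therefore be $\Omega(1/\tau)$ stretches.

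Both of our lower bounds extend beyond reruns, to arbitrary coordination among many firms. Consider an algorithm that maps one sample to hypotheses $h_1,\dots,h_K$, each with the $(\epsilon,\delta)$ guarantee. Let $q_{x,i}$ be the probability that $h_i$ errs on $x$. Call the algorithm \textit{$k$-wise robust} if, for every $\cD$, $f^*$, $x$ and every set $T$ of at most $k$ firms,
\[
\Pr[h_i(x)\ne f^*(x)\text{ for all }i\in T]\le\prod_{i\in T}(2q_{x,i}).
\]

\begin{observation}\label{obs:count}
If events $E_1,\dots,E_K$ satisfy $\Pr[\bigcap_{i\in T}E_i]\le\prod_{i\in T}b_i$ whenever $|T|\le k$, then
\[
\E\Big[\Big(\frac1K\sum_i\1[E_i]\Big)^k\Big]\le\Big(\frac1K\sum_ib_i+\frac kK\Big)^k .
\]
\end{observation}
\begin{proof}
Expand the power as a sum over $k$-tuples of indices. Bound each term by the product of $b_i$ over its distinct indices, and sum out the indices from last to first. An index either repeats one of fewer than $k$ earlier indices, contributing $1$, or is new, contributing $b_i$.
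\end{proof}

\begin{corollary}\label{cor:market}
\begin{enumerate}
\item[(a)] If $K\ge2/c_0$, every $2$-wise robust algorithm for $\cH_d$ with proper outputs needs $\Omega(Kd/\epsilon)$ examples.
\item[(b)] With improper outputs, the sample size in Corollary~\ref{cor:rates}(a) suffices for $k$-wise robustness, for every class of VC dimension $d$ and every $K$. For halfspaces, under the conditions of that corollary, it is also necessary once $K\ge k/\delta$.
\end{enumerate}
\end{corollary}
\begin{proof}
Given a $k$-wise robust algorithm, return a uniformly random $h_i$. This is an $(\epsilon,\delta)$-learner, and its $Q_x(S)$ is the conditional expectation, given $S$, of the fraction of firms that err on $x$. By Jensen's inequality and Observation~\ref{obs:count}, it is $(k,1,k/K)$-robust. Theorems~\ref{thm:proper} and~\ref{thm:lower} now give the lower bounds.

For the upper bound, rerun the learner of Theorem~\ref{thm:upper} $K$ times, with $\alpha=1$ and $\tau=0$. For $j\le k$ we have $\E Q_x^j\le(\E Q_x^k)^{j/k}\le(2q_x)^j$.
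\end{proof}

\section{Discussion}
\citet{CKR} distinguish errors caused by the sample from errors caused by the seed. Our results measure how much data it takes to make the seed the dominant cause at every point. For a fixed group of $k$ firms, splitting the data is always at least as cheap, up to constants, as rerunning without slack. Rerunning wins in a large market where each person approaches only a few firms, because its cost depends on the number of applications and not on the number of firms. This advantage can disappear when the firms must use models from the class itself.

\textbf{Future Work}. Our bounds concern realizable learning on countable domains, and the agnostic rate remains open. For proper learners, the two sides of Theorem~\ref{thm:proper} differ by the logarithmic factors in the ERM bound, and we do not know whether the lower bound holds for halfspaces. We also do not know the exact rate when $k$ exceeds the range in Theorem~\ref{thm:lower}(b), or which classes need the factor $\ell_1^2$.

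\begin{thebibliography}{99}
\bibitem[Alon et~al.(2019)]{ALMM} Alon, N., Livni, R., Malliaris, M., and Moran, S. (2019). Private PAC learning implies finite Littlestone dimension. In \textit{STOC}.
\bibitem[Blumer et~al.(1989)]{Blumer} Blumer, A., Ehrenfeucht, A., Haussler, D., and Warmuth, M. (1989). Learnability and the Vapnik--Chervonenkis dimension. \textit{Journal of the ACM}, 36(4).
\bibitem[Bommasani et~al.(2022)]{Bommasani} Bommasani, R., Creel, K., Kumar, A., Jurafsky, D., and Liang, P. (2022). Picking on the same person: Does algorithmic monoculture lead to outcome homogenization? In \textit{NeurIPS}.
\bibitem[Chapman and Robbins(1951)]{ChapmanRobbins} Chapman, D. and Robbins, H. (1951). Minimum variance estimation without regularity assumptions. \textit{Annals of Mathematical Statistics}, 22(4).
\bibitem[Cohen et~al.(2026)]{CKR} Cohen, L., Kleinberg, J., and Reingold, O. (2026). Monoculture robust learning. arXiv:2611.24881.
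\bibitem[Cummings et~al.(2016)]{Cummings} Cummings, R., Ligett, K., Nissim, K., Roth, A., and Wu, Z.~S. (2016). Adaptive learning with robust generalization guarantees. In \textit{COLT}.
\bibitem[Dagan and Feldman(2020)]{DaganFeldman} Dagan, Y. and Feldman, V. (2020). PAC learning with stable and private predictions. In \textit{COLT}.
\bibitem[Dwork and Feldman(2018)]{DworkFeldman} Dwork, C. and Feldman, V. (2018). Privacy-preserving prediction. In \textit{COLT}.
\bibitem[Ehrenfeucht et~al.(1989)]{EHKV} Ehrenfeucht, A., Haussler, D., Kearns, M., and Valiant, L. (1989). A general lower bound on the number of examples needed for learning. \textit{Information and Computation}, 82(3).
\bibitem[Hanneke(2016)]{Hanneke} Hanneke, S. (2016). The optimal sample complexity of PAC learning. \textit{Journal of Machine Learning Research}, 17(38).
\bibitem[Hopkins et~al.(2025)]{HIY} Hopkins, M., Impagliazzo, R., and Ye, C. (2025). Approximate replicability in learning. arXiv:2510.20200.
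\bibitem[Impagliazzo et~al.(2022)]{ILPS} Impagliazzo, R., Lei, R., Pitassi, T., and Sorrell, J. (2022). Reproducibility in learning. In \textit{STOC}.
\bibitem[Kleinberg and Raghavan(2021)]{KR} Kleinberg, J. and Raghavan, M. (2021). Algorithmic monoculture and social welfare. \textit{PNAS}, 118(22).
\bibitem[McDiarmid(1989)]{McDiarmid} McDiarmid, C. (1989). On the method of bounded differences. In \textit{Surveys in Combinatorics}.
\bibitem[Mironov(2017)]{Mironov} Mironov, I. (2017). R\'enyi differential privacy. In \textit{CSF}.
\bibitem[Zhang(2026)]{Zhang} Zhang, G. (2026). The optimal sample complexity of pointwise replicable agnostic learning. arXiv:2610.25062.
\end{thebibliography}

\appendix
\section{Omitted Proofs}\label{app:proofs}

\subsection{Omitted Proofs from Section~\ref{sec:lower}}
We take $c_0$ small compared with the constant $\nu_0$ of Lemma~\ref{lem:drift}. It suffices to prove each term of a lower bound separately.

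\begin{proof}[Proof of Theorem~\ref{thm:lower}(a)]
The term $\ln(1/\delta)/\epsilon$ comes from Fact~\ref{fact:pac}. For the other two terms, let $x_0,\dots,x_{d-1}$ be shattered by $\cH$.

\textbf{The confidence term.} Let $\cD_0$ and $\cD_1$ be the point masses at $x_0$ and $x_1$, and let $x=x_1$. Take two targets that agree at $x_0$ and differ at $x_1$. They generate the same sample under $\cD_0$, so one of them has $q(0)\ge1/2$. Fix that target and let $\bar p=2\epsilon$. Under $\cD_{\bar p}$, an error at $x_1$ costs more than $\epsilon$, so $q(\bar p)\le\delta$. Lemma~\ref{lem:drift}(i) with $\nu=2(\delta+\tau)^{1/4}$ gives $n=\Omega(k\ell_2^2/(\alpha\epsilon))$.

\textbf{The dimension term.} We use the distribution of \citet{EHKV}. Let $\cD$ give mass $\bar p=8\epsilon/(\nu_0(d-1))$ to each of $x_1,\dots,x_{d-1}$, and the remaining mass to $x_0$. Fix one target for each labeling of the shattered set. Choose a uniformly random labeling and a uniformly random $i\in[d-1]$. Let $x=x_i$, let $\cD_1$ be the point mass at $x_i$, and let $\cD_0$ be $\cD$ conditioned on avoiding $x_i$. Then $\cD_{\bar p}=\cD$.

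A hypothesis with loss at most $\epsilon$ errs on at most a $\nu_0/8$ fraction of $x_1,\dots,x_{d-1}$. Hence $\E q(\bar p)\le\delta+\nu_0/8\le\nu_0/4$, and so $\Pr[q(\bar p)>\nu_0]\le1/4$. On the other hand, flipping the label of $x_i$ does not affect samples from $\cD_0$, so $\Pr[q(0)\ge1/2]\ge1/2$. Some choice therefore has both $q(\bar p)\le\nu_0$ and $q(0)\ge1/2$. Lemma~\ref{lem:drift}(i) with $\nu=\nu_0$ gives $n=\Omega(kd/(\alpha\epsilon))$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}(b)]
By part (a), it remains to show $n=\Omega(kd\ell_1^2/(\alpha\epsilon))$. Let $s=\lfloor d/4\rfloor$, and let $M$ be large in terms of all other parameters, including $n$. We use only the fact that $\cH$ realizes every union of at most $2s$ intervals of $[M^2]$. Halfspaces have this property when $j$ is identified with $(j,j^2,\dots,j^d)$, because such a union is the positive set of a polynomial of degree at most $4s\le d$.

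Divide $[M^2]$ into $M$ cells of $M$ consecutive points. Draw $z_1,\dots,z_s$ independently from the uniform distribution $U$ on $[M^2]$. Let $C_j$ be the cell containing $z_j$, and let $U_j$ be uniform on $C_j$. With $\bar p=8\epsilon/s$, set
\[
f^*=\1\Big[\bigcup_{j=1}^s(C_j\setminus\{z_j\})\Big],\qquad
\cD=(1-8\epsilon)U+\bar p\sum_{j=1}^sU_j,\qquad x=z_1 .
\]
Let $\cD_1=U_1$ and $\cD_0=(\cD-\bar pU_1)/(1-\bar p)$, so that $\cD_{\bar p}=\cD$. Both $q(0)$ and $q(\bar p)$ are functions of $z_1,\dots,z_s$. We bound their expectations.

\textbf{The error is small at $p=0$.} Let $f^-$ be the indicator of $\bigcup_{j\ge2}(C_j\setminus\{z_j\})$. The pair $(\cD_0,f^-)$ is independent of $z_1$, and $\cD_0\ge U/2$ pointwise. The learner's expected loss on this pair is at most $\epsilon+\delta$. So when trained on it, the learner disagrees with $f^-$ at $z_1$ with probability at most $2(\epsilon+\delta)$.

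The targets $f^-$ and $f^*$ agree at $z_1$ and outside $C_1$. Since $\E\,\cD_0(C_1)=1/M$, a sample from $\cD_0^n$ meets $C_1$ with probability at most $n/M$. Therefore
\[
\E\,q(0)\le2(\epsilon+\delta)+n/M\le3(\epsilon+\delta).
\]

\textbf{The error is large at $p=\bar p$.} Let $f^+$ be the indicator of $\bigcup_jC_j$. Given the cells, the pair $(\cD,f^+)$ is fixed and each $z_j$ is uniform on $C_j$. A hypothesis $h$ with loss at most $\epsilon$ on this pair satisfies $\frac1s\sum_jU_j(\{h=0\})\le1/8$. By symmetry among the indices $j$, the learner trained on $(\cD,f^+)$ predicts $0$ at $z_1$ with probability at most $\delta+1/8$.

The targets $f^+$ and $f^*$ agree outside $\{z_1,\dots,z_s\}$, and the sample meets this set with probability at most $sn/M$. Moreover, $f^*(z_1)=0$ unless $C_j=C_1$ for some $j\ge2$, which has probability at most $s/M$. Therefore
\[
\E[1-q(\bar p)]\le\delta+\frac18+\frac{s(n+1)}M\le\frac14 .
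\]

By Markov's inequality, $\Pr[q(0)>6(\epsilon+\delta)]\le1/2$ and $\Pr[q(\bar p)<1/4]\le1/3$. Fix $z_1,\dots,z_s$ for which neither event occurs, and let $\nu=6(\epsilon+\delta+\tau)^{1/4}$. For small $c_0$ we have $\nu\le\nu_0$ and $\ln k\le e^{c_0\ell_1}\le\nu^{-1/10}$. Lemma~\ref{lem:drift}(ii) gives $8n\epsilon/s=\Omega(k\ell_1^2/\alpha)$, as required.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:upper}}
\begin{proof}[Proof of Lemma~\ref{lem:accurate}]
The probability that at least $t_1/8$ voters have loss above $\epsilon/128$ is at most $2^{t_1}\delta_1^{t_1/8}=\delta/8$. Suppose this does not happen, and let $Z=\{x:W(x)>t_1/4\}$. Each point of $Z$ is misclassified by more than $t_1/8$ voters of loss at most $\epsilon/128$, so $\cD(Z)\le\epsilon/16$. For $x\notin Z$, the choice of $\eta_1$ gives $\sigma(\eta_1(W(x)-t_1/2))\le\zeta$.

\textbf{Case $\kappa\ge\epsilon$.} If the common value of the $\xi_x$ lies in $(\zeta,1-\zeta)$, the output is correct outside $Z$. This fails with probability $2\zeta\le\kappa/8$.

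\textbf{Case $\kappa<\epsilon$.} Now $\zeta=\epsilon/48$ and $\ln(1/\epsilon)\le L$. Define
\[
w_x=\min\{\cD(x),\epsilon\},\qquad\lambda=16L/\epsilon,\qquad Z'=\{x:\eta_2N(x)<\lambda w_x-1\},
\]
and write $w(T)=\sum_{x\in T}w_x$. We first show that $\cD(Z')\le\epsilon/16$, except with probability $\delta/8$.

The set $Z'$ is contained in the fixed set $\{x:w_x>1/\lambda\}$, which has at most $\lambda$ elements. If $\cD(Z')>\epsilon/16$, then also $w(Z')>\epsilon/16$. Take a minimal $T\subseteq Z'$ with $w(T)>\epsilon/16$. By minimality, $w(T)\le2\epsilon$ and $|T|\le\lambda\epsilon/16+1=L+1$. The number of counting blocks that meet $T$ is at most
\[
\sum_{x\in T}N(x)<2\lambda\epsilon/\eta_2=t_2/2 .
\]
For a fixed $T$ of mass above $\epsilon/16$, at least half of the counting blocks miss $T$ with probability at most $2^{t_2}e^{-\epsilon mt_2/32}$. There are at most $(\lambda+1)^{L+1}=e^{O(L^2)}=e^{O(t_2)}$ candidates for $T$. Since $\epsilon mt_2\ge c_1(t_2+\ln(1/\delta))$, a union bound gives probability at most $\delta/8$ when $c_1$ is large enough.

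Now fix a sample for which $Z$ and $Z'$ each have mass at most $\epsilon/16$. For $x\notin Z\cup Z'$, let $E_x$ indicate an error at $x$. These variables are independent, and \eqref{eq:Q} gives $\E E_x\le\zeta e^{1-\lambda w_x}$. Hence
\[
\E e^{\lambda w_xE_x}\le1+e\zeta(1-e^{-\lambda w_x})\le\exp(e\zeta\lambda w_x).
\]
Using $\sum_xw_x\le1$ and $e\zeta\le\epsilon/16$, we obtain
\[
\Pr_r\Big[\sum_{x\notin Z\cup Z'}w_xE_x>\frac\epsilon8\Big]\le e^{\lambda\epsilon/16-\lambda\epsilon/8}=e^{-L}=\frac\kappa8 .
\]
When the sum is at most $\epsilon/8$, every point that contributes to it has $w_x=\cD(x)$. The loss is then at most $\epsilon/16+\epsilon/16+\epsilon/8=\epsilon/4$.
\end{proof}

\subsection{Omitted Proofs from Section~\ref{sec:proper}}
\begin{proof}[Proof of Theorem~\ref{thm:proper}(a)]
Split the sample into $t=\lceil k/\tau\rceil$ blocks, each large enough for ERM, and run a fixed ERM on a uniformly random block. This is a proper $(\epsilon,\delta)$-learner, and $tQ_x$ is binomial with parameters $t$ and $q_x$. Observation~\ref{obs:count} gives $\E Q_x^k\le(q_x+\tau)^k$. Also $\E e^{tQ_x}\le e^{(e-1)tq_x}$, so Markov's inequality gives $\Pr[Q_x>2q_x+\tau]\le e^{-t\tau}\le e^{-k}$.
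\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:proper}(b)]
\textbf{The class.} Let $s=d/2$. The domain consists of a point $\bot$ and all pairs $(i,I)$, where $i\in[s]$ and $I$ is a finite interval of $\mathbb N$. The class is $\cH_d=\{h_\theta:\theta\in\mathbb N^s\}$, where
\[
h_\theta(\bot)=0,\qquad h_\theta(i,I)=\1[\theta_i\in I].
\]
In each coordinate, the intervals $[1,2]$ and $[2,3]$ are shattered. No three intervals are, since they cut the line into at most seven pieces. So the VC dimension is $2s=d$.

Fix a proper robust learner with sample size $n\ge1$, extended arbitrarily to unrealizable samples. Write $h_{\hat\theta}$ for its output. In both senses of robustness, the assumptions give $\tau'\le2\tau$. Set
\[
\bar p=8\epsilon/s,\qquad R=\lceil7n\bar p/k\rceil .
\]
Let $M$ be a large integer. Below, $o(1)$ denotes a quantity of size $O(n^2/M)$.

\textbf{Making the learner order invariant.} A \textit{configuration} consists of a labeled sample of size $n$, whose points are $\bot$ or have the form $(j,[1,z])$, together with a query $(i,v)\in[s]\times\mathbb N$. We call the numbers $z$ and $v$ its \textit{values} and require them to be distinct. Its \textit{score} is $\Pr_r[\hat\theta_i\le v]$. Its \textit{type} records the positions of $\bot$, the coordinate and label of each example, the index $i$, and the relative order of the values.

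There are finitely many types. A type with $a$ values and an $a$-element subset of $\mathbb N$ together determine a configuration. Color the subset by the score of that configuration, rounded down to a multiple of $1/M$. The infinite Ramsey theorem states that every finite coloring of the $a$-element subsets of an infinite set is constant on the $a$-element subsets of some infinite subset. Applying it once for each type gives an infinite $Y\subseteq\mathbb N$ such that
\begin{equation}\label{eq:ramsey}
\text{configurations of the same type with values in $Y$ have scores within $1/M$.}
\end{equation}

\textbf{The distribution.} Give the $s$ coordinates disjoint finite ranges of $Y$. In the range of coordinate $i$, lay out $2R$ consecutive \textit{stretches}. Each stretch consists of eight consecutive \textit{cells} of $M$ elements of $Y$. Leave one unused element of $Y$, called a \textit{separator}, before the first cell, after the last cell, and between any two adjacent cells. Between stretches $R$ and $R+1$, leave two separators $u_i<u_i'$ instead of one.

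For a cell or stretch $C$, let $I_C=(v,v']$, where $v$ and $v'$ are the nearest separators on its two sides. The interval of a stretch is the disjoint union of the intervals of its eight cells.

The target has $\theta^*_i=u_i'$, which lies in none of the intervals $I_C$. For each $i$, the distribution $\cD$ spreads mass $\bar p$ uniformly over the points $(i,[1,z])$ with $z$ in a cell of coordinate $i$. The remaining mass is on $\bot$. Points in the first $R$ stretches have label $0$, and points in the last $R$ have label $1$.

Let $J_i$ be the union of $(u_i,u_i']$ and the $2R$ stretch intervals of coordinate $i$. If $\hat\theta_i\notin J_i$, the output is constant on the support of coordinate $i$ and incurs loss $\bar p/2=4\epsilon/s$ there. A hypothesis with loss at most $\epsilon$ does this for at most $s/4$ coordinates. So some $i$ satisfies $\Pr[\hat\theta_i\in J_i]\ge\frac34(1-\delta)\ge\frac12$. Fix this $i$, and let $\mu$ be the law of $\hat\theta_i$ over the sample and the seed.

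The sample has distinct values with probability $1-o(1)$. In that case the queries $(i,u_i)$ and $(i,u_i')$ give configurations of the same type. By \eqref{eq:ramsey}, $\mu((u_i,u_i'])=o(1)$. Summing over the stretches $B$ of coordinate $i$, we get
\begin{equation}\label{eq:mass}
\sum_B\mu(I_B)\ge\tfrac12-o(1).
\end{equation}

\textbf{Compressing a stretch.} Fix a stretch $B$ of coordinate $i$, and choose a cell $C$ of $B$ with $\mu(I_C)\le\mu(I_B)/8$. Obtain $\cD'$ from $\cD$ by moving all the mass of $B$ uniformly onto $C$. Let $\mu'$ be the law of $\hat\theta_i$ under $\cD'$.

Couple $S\sim\cD^n$ and $S'\sim(\cD')^n$ so that the same positions fall in $B$ and the examples at all other positions agree. Conditioned on being distinct, the values in $B$ are in uniformly random order under either distribution. So we can also arrange that, with probability $1-o(1)$, each sample has distinct values and the two orders agree. All points of $B$ have the same label. On this event, $S$ queried at the left separator of $B$ has the same type as $S'$ queried at the left separator of $C$. The same holds for the right separators. By \eqref{eq:ramsey},
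\[
\mu'(I_C)\ge\mu(I_B)-o(1).
\]

Now consider the point $x=(i,I_C)$. Its label is $0$, so the learner errs on it exactly when $\hat\theta_i\in I_C$. Thus $q_x$ equals $\mu(I_C)\le1/8$ under $\cD$, and $\mu'(I_C)$ under $\cD'$. The stretch $B$ has mass $\bar p/(2R)$, so
\[
n\chi^2(\cD'\|\cD)=7n\cdot\frac{\bar p}{2R}\le\frac k2 .
\]
Lemma~\ref{lem:transfer} gives
\[
\mu(I_B)-o(1)\le\mu'(I_C)\le e^{1/2}\big(2\mu(I_C)+2\tau\big)\le\tfrac12\mu(I_B)+4\tau .
\]
Hence $\mu(I_B)\le8\tau+o(1)$ for each of the $2R$ stretches.

Substitute this into \eqref{eq:mass} and let $M\to\infty$, with $n$ and $R$ fixed. We obtain $16R\tau\ge1/2$, which is impossible if $\tau=0$. If $0<\tau\le1/64$, it implies
\[
\frac{7n\bar p}k\ge R-1\ge\frac1{64\tau}.
\]
Since $\bar p=16\epsilon/d$, this gives $n=\Omega(kd/(\tau\epsilon))$.
\end{proof}

\end{document}
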